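# How Large Can the Paradox of Concentration Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can prices fall when capacity moves to the firm that already has the most? Fioretti, He and Tamayo show that they can fall in a supply-function duopoly with inelastic demand and a fringe that caps the price. We bound this effect when the receiving firm has at least as much capacity as its rival below every cost level. With two technologies, the largest possible price reduction is exactly 1/8 for transfers of high-cost capacity, 1/(2e) for arbitrary transfers, and 1/3 if the leader may also swap costly units for cheap ones. With any number of technologies, the reduction never exceeds 1/2, and the price can rise and fall arbitrarily many times as the transfer grows. The bound of 1/2 requires duopoly: with many firms, we construct equilibria in which a swap lowers the price by a fraction approaching 1 − 1/e.

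## 1. Introduction

A dominant generator that wants to buy a rival's plant can argue that prices will fall even without synergies. Fioretti, He and Tamayo (2026, henceforth FHT) give this argument a foundation. In their model, an efficient leader runs out of capacity while its high-cost rival still withholds. Moving some of the rival's capacity to the leader makes both firms bid more aggressively.

A regulator who hears this argument needs to know how much it could be worth. FHT's theory gives the sign of the effect, for a rival that owns only high-cost capacity. Their magnitude, a reduction of up to 30%, comes from simulated best responses in the Colombian market.

This paper finds the largest reduction that their duopoly model can produce. We allow both firms to hold any portfolio, provided the leader has at least as much capacity as its rival below every cost level. With two technologies, the answers are exact:

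| What moves | Largest price reduction |
|---|---|
| High-cost capacity, to the leader | 1/8 = 12.5% |
| Any capacity, to the leader | 1/(2e) ≈ 18.4% |
| The same, plus swaps of the leader's costly units for the rival's cheap ones | 1/3 ≈ 33.3% |

The first row is FHT's experiment. Its ceiling falls quickly with the leader's initial capacity share $s$, to $(1-s)^2/(4s)$.

The second row reflects a different force. A rival with cheap inframarginal units marks up its costly ones, and it loses that incentive when the cheap units are taken away. This force also operates when the leader is unconstrained. It can then lower the price by more than 1/8.

With any number of technologies, we show that none of these reallocations can more than halve the duopoly price. Examples then mark two boundaries. FHT's U-shaped relation between price and transfer size need not hold when the rival is diversified, and the bounds of 1/8 and 1/2 both fail with more firms.

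**Related literature.** Under Cournot competition, mergers without synergies raise prices (Farrell and Shapiro, 1990). FHT obtain their reversal for transfers in the supply-function framework of Klemperer and Meyer (1989). They also give an example in which specialized ownership beats diversified ownership at high demand. Fabra and Llobet (2024) compare these two ownership structures in a multi-unit auction. We know of no earlier worst-case bound on the price reduction from a concentrating reallocation.

Our description of equilibrium uses established ideas. Holmberg (2007) solves the single-technology model with unequal capacities and a price cap, and our many-firm examples borrow his schedules. Anderson and Hu (2008) obtain uniqueness by ordering equilibria, and Anderson (2013) proves existence for a class of asymmetric duopolies. Lemma 1 adapts such arguments, and FHT's, to our setting. We do not count it as a contribution.

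Measuring a paradox by its worst case follows work on Braess's paradox (Roughgarden and Tardos, 2002). Harks and von Falkenhausen (2013) take the same approach to multimarket Cournot competition.

Section 2 sets up the model, Section 3 presents the bounds and examples, and Section 4 concludes. The Appendix contains the proofs.

## 2. The Model

**Setup.** Two strategic firms own capacity in finitely many technologies, with constant marginal costs in $[0,c^f)$. A fringe supplies any quantity at $c^f$ and is dispatched last. Let $Q_i(c)$ be Firm $i$'s capacity with cost at most $c$, let $K_i>0$ be its total capacity, and let $T=K_1+K_2$. Its cost function has left and right derivatives $c_i^-$ and $c_i^+$.

Each firm submits a non-decreasing, right-continuous schedule $S_i$ and offers all remaining capacity at $c^f$. Inelastic demand $D>0$, which has full support, is then realized. The price $P(D)$ is the lowest at which supply covers $D$. Offers at that price are rationed pro rata.

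**Definition 1. Supply Function Equilibrium (SFE).** Schedules form an SFE if there is no $D$ at which a firm $i$ could earn more by selling some $q\le\min\{K_i,\,D-S_{-i}(p-)\}$ at some price $p\le c^f$.

This is FHT's ex post notion. The left limit expresses the undercutting that their proofs allow.

Write $x=S_1$, $y=S_2$ and $S=x+y$, and let $a=c_1^+(x)$ and $b=c_2^+(y)$ be the marginal costs in use. *At $p=c^f$, these symbols denote left limits.* By Lemma 1, the SFE is unique. Above the lowest price at which both firms can produce, it solves

$$x'=\frac{y}{p-b},\qquad y'=\frac{x}{p-a},\tag{1}$$

and at least one firm reaches capacity at $c^f$.

**Reallocations.** Firm 1 *leads* if $Q_1(c)\ge Q_2(c)$ for all $c$. FHT's large, efficient firm leads in this sense. Tildes denote values after a reallocation. We consider three nested classes, each of which preserves $Q_1+Q_2$.

- A *high-cost transfer* moves only the costliest technology from Firm 2 to Firm 1.
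- A *transfer* moves any capacity from Firm 2 to Firm 1.
- A *concentrating reallocation* is any reallocation with $\tilde Q_1\ge Q_1$. This class also includes one-for-one swaps of the leader's costly units for the rival's cheap ones.

We assume $\tilde K_2>0$, since otherwise the price is $c^f$. The *price reduction* at demand $D$ is

$$\Delta(D)=1-\tilde P(D)/P(D).$$

A bound that holds for every $D$ also bounds the proportional fall in expected price and in expected expenditure.

## 3. Bounding the Paradox

### 3.1 Two Technologies

**Proposition 1. Exact limits.** *Suppose there are two strategic firms and two technologies, with $0\le c^l<c^h<c^f$, and Firm 1 leads. Let $s=K_1/T$. For every $D$:*

*a. a high-cost transfer gives $\Delta(D)\le(1-s)^2/(4s)\le 1/8$;*

*b. a transfer gives $\Delta(D)\le 1/(2e)$;*

*c. a concentrating reallocation gives $\Delta(D)\le 1/3$.*

*Each bound is attained, the first for every $s\in[1/2,1)$.*

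*Proof.* See Appendix A.2. □

To describe the equilibria, normalize $c^l=0$ and $c^h=1$, and write $F=c^f$. Let $L>0$ and $\beta\le L$ be the low-cost capacities of Firms 1 and 2. The solution of (1) has up to three stages.

*Stage 0.* Both firms use cheap units, and $x=y=\beta p/p_1$ up to a price $p_1\in(1,F]$. If $\beta=0$, this stage is absent and we set $p_1=1$.

*Stage 1.* Only the leader uses cheap units, and

$$x=\beta+pz,\qquad y=\beta+(p-1)z,\qquad z'=\frac{\beta}{p(p-1)}.\tag{2}$$

Let $\rho=1-1/p$ and $\rho_1=1-1/p_1$. Then $z=\beta\ln(\rho/\rho_1)$ if $\beta>0$, and $z$ is constant if $\beta=0$. The stage ends at the price $p_2$ where $x=L$, or at $p_2=F$ if there is none.

*Stage 2.* Both firms use costly units, and $S$ is proportional to $p-1$.

**Numerical examples.** We list each portfolio as (low-cost capacity, high-cost capacity).

> **Example 1: A high-cost transfer.** Let $F=2$, with portfolios $(1,0)$ and $(0,1)$. Then $x=p/2$, $y=(p-1)/2$ and $P(3/2)=2$. Transfer $\delta=(\sqrt2-1)/2$. Stage 1 now has $z=2-\sqrt2$ and ends at $1+1/\sqrt2$. Above that price, the schedules are $(p-1)\pm\delta/(p-1)$. Hence $\tilde P(3/2)=7/4$ and $\Delta=1/8$.

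The effect is small because it needs two things that conflict. The rival withholds a lot only when its margin at $c^f$ is thin, but a thin margin leaves the price little room to fall.

> **Example 2: A low-cost transfer.** Let $F=2$, with portfolios $(3,0)$ and $(1,2)$. The leader reaches capacity, so $z(2)=1$ and $\rho_1=1/(2e)$. Demand $D=2$ clears at $p_1$. Now transfer the rival's cheap unit. Then $\tilde x=2p$ and $\tilde y=2(p-1)$ on $[1,2]$, so $\tilde P(2)=1$ and $\Delta=1/(2e)$.

Before this transfer, the rival holds back its costly units to protect the revenue on its cheap one. Afterward it offers its first costly unit at cost, and the leader meets that price.

> **Example 3: A swap.** Let $F=3/2$, with portfolios $(L,1)$ and $(1,0)$, where $L\ge2$. Then $x=y=2p/3$ and $P(2)=3/2$. A swap gives $(L+1,0)$ and $(0,1)$. Then $\tilde x=2p$ and $\tilde y=2(p-1)$ on $[1,3/2]$, so $\tilde P(2)=1$ and $\Delta=1/3$.

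FHT prove that transfers from a purely high-cost rival raise prices when the leader's cheap capacity is abundant. That conclusion does not extend to a diversified rival.

> **Example 4: An unconstrained leader.** Take portfolios $(L,0)$ and $(1,2F-2)$, where $L>2F+1$. The rival reaches capacity, so $z(F)=2$ and $\rho_1=(1-1/F)e^{-2}$. After the rival's cheap unit is transferred, $\tilde x=2p$ and $\tilde y=2(p-1)$. The leader withholds cheap capacity in both equilibria. Yet $\Delta(2)=(1-1/F)e^{-2}$, which exceeds $1/8$ for $F\ge14$.

### 3.2 Many Technologies

With many technologies, gains at successive cost levels might compound. The next result shows that their total remains bounded.

**Proposition 2. A bound for all portfolios.** *Consider two strategic firms and any finite number of technologies. Suppose*

$$\tilde Q_2\le Q_2\le Q_1\le\tilde Q_1\le\Lambda Q_1\quad\text{for some }\Lambda\in[1,2].$$

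*Then $\Delta(D)\le\Lambda/(2+\Lambda)$ for every $D$. In particular, if Firm 1 leads, every concentrating reallocation gives $\Delta(D)\le1/2$.*

*Proof.* See Appendix A.3. □

The bound tends to $1/3$ as $\Lambda\to1$. Example 3 with large $L$ shows that this limit cannot be improved. The hypothesis does not require $Q_1+Q_2$ to be preserved, so it also covers synergies that at most double $Q_1$.

The shape of the price response is much less restricted than its size.

**Proposition 3. Arbitrarily many turning points.** *Let Firm 1 own at least $n$ units, all at cost zero. Let Firm 2 own one unit at each of the costs $0<c_1<\dots<c_n<c^f$. Let $P_\delta$ be the price after Firm 2's cheapest $\delta$ units are transferred. There are $D>0$ and $\epsilon\in(0,1)$ such that*

$$P_{j-1}(D)<P_{j-\epsilon}(D)>P_j(D)\qquad\text{for }j=1,\dots,n-1.$$

*Proof.* See Appendix A.4. □

The force in Example 2 recurs each time the rival loses its cheapest remaining technology.

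### 3.3 Beyond Duopoly

Definition 1 applies to $N$ strategic firms, with $S_{-i}$ the sum of the other schedules. Firm 1 leads if $Q_1\ge Q_j$ for all $j$. A reallocation is concentrating if it preserves $\sum_iQ_i$ and has $\tilde Q_j\le Q_j$ for all $j\ne1$.

**Proposition 4. Larger reductions with more firms.** *There are markets in which Firm 1 leads, with an SFE before and an SFE after a reallocation, such that at some demand:*

*a. with four firms and two technologies, a high-cost transfer gives $\Delta=1/6$;*

*b. with $N=2m+1$ firms and $m+1$ technologies, for any $m\ge1$, a concentrating reallocation gives $\Delta=1-(1+2/N)^{-m}$.*

*Proof.* See Appendix A.5. □

The reduction in part (b) is 40% with three firms, exceeds one half with seven, and tends to $1-1/e\approx63\%$. We do not claim that these many-firm equilibria are unique.

### 3.4 Discussion

**Screening acquisitions.** In a two-technology duopoly with a leader, Proposition 1(a) needs only a capacity share. If the leader holds two thirds of capacity, a high-cost transfer lowers no price by more than $1/24\approx4.2\%$. At the share in FHT's scarcity example, $s=5/9$, the ceiling is $4/45\approx8.9\%$.

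**Interpreting simulations.** FHT's 30% comes from a richer environment, with four strategic firms, contracts and storage, and without equilibrium responses by rivals. Our bounds do not apply to that calculation. They do show that no transfer to the leader in the two-technology duopoly can produce a number that large.

## 4. Conclusion

In a two-technology duopoly, the gain to buyers from concentrating capacity in the leader is limited by three exact constants: $1/8$, $1/(2e)$ and $1/3$. Two questions remain open. For concentrating reallocations in a duopoly with arbitrarily many technologies, we have located the worst case only between $1/3$ and $1/2$. With arbitrarily many firms, the worst case is at least $1-1/e$, and we have no upper bound below one.

## A. Theoretical Appendix

### A.1 Preliminaries and Lemmas

In a duopoly, let $p^0=\max_i c_i^+(0)$.

**Lemma 1.** *Two schedules form an SFE if and only if:*

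1. *both vanish below $p^0$, and a firm whose lowest cost is $p^0$ supplies nothing at $p^0$;*
2. *on $(p^0,c^f)$, both are positive, continuous and below capacity, $a<p$ and $b<p$, and (1) holds except at the finitely many prices where a firm changes technology;*
3. *$x(c^f)=K_1$ or $y(c^f)=K_2$.*

*Exactly one SFE exists.*

*Proof.* **Necessity.** Let $q_i(D)$ be Firm $i$'s output for $D\in(0,T]$, and let $j$ denote the other firm. Outputs are non-decreasing and sum to $D$, so they are Lipschitz.

At demand $D$, Firm $i$ can sell $D-q_j(D')$ at price $P(D')$ whenever that quantity lies in $[0,K_i]$. For $D'>D$, this gives

$$\big(P(D')-P(D)\big)\,q_i(D)\le c^f\big(q_j(D')-q_j(D)\big).$$

The inequality is trivial when $D-q_j(D')<0$. Summing over $i$ shows that $P$ is locally Lipschitz. Letting $D'\to D$ from each side in the same deviation gives, almost everywhere,

$$q_iP'\le\big(P-c_i^-(q_i)\big)q_j'\quad\text{if }q_i>0,\tag{A1}$$

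$$q_iP'\ge\big(P-c_i^+(q_i)\big)q_j'\quad\text{if }q_i<K_i.\tag{A2}$$

A firm can always sell less, so $P\ge c_i^-(q_i)$ when $q_i>0$. At $D=T$ it can sell everything at $c^f$, so $P(T)=c^f$.

Let $D^0=\inf\{D:q_1q_2>0\}$. Then $P\ge p^0$ above $D^0$. If $D^0>0$, one firm is idle on $(0,D^0)$. There, (A2) for the idle firm gives $P\le p^0$, and (A1) for the other gives $P'=0$. Hence $P=p^0$ on $(0,D^0]$. If $D^0=0$, summing (A2) gives $DP'\ge P-p^0$ for small $D$, and boundedness forces $P(0+)=p^0$. In both cases the schedules vanish below $p^0$ and are positive above it.

By (A1), both schedules are then strictly increasing on $(p^0,c^f)$, and hence below capacity. Suppose $S_i(p)>0$ with $p<c^f$, and let $c=c_i^+(S_i(p))$. Integrating (A1) gives

$$K_j\ge S_i(p)\int_p^{c^f}\frac{dt}{t-c}.\tag{A3}$$

Thus $c<p$. At $p=p^0$, this completes condition 1.

Along a jump of $S_j$, we have $P'=0<q_j'$. This violates (A2) at any price in $(p^0,c^f)$. It also violates (A2) at $c^f$ if both firms jump there. We obtain continuity and condition 3. Between changes of technology, (A1) and (A2) together give (1).

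**Sufficiency.** We prove a version for any number of firms. Suppose that:

- the schedules vanish below some $p^0$ and are continuous and piecewise smooth on $(p^0,c^f)$, with each $S_{-i}$ strictly increasing there;
- at most one firm jumps at $c^f$;
- at most one firm jumps at $p^0$, and in that case all other firms' costs are at least $p^0$;
- almost everywhere on $(p^0,c^f)$,

$$\big(p-c_i^+(S_i)\big)S_{-i}'\le S_i\le\big(p-c_i^-(S_i)\big)S_{-i}',\tag{A4}$$

where the first inequality is dropped at capacity and the second at zero output.

Any quantity is best sold at the highest feasible price, so consider the residual demand $q=D-S_{-i}(p)$. Along its sloped part, profit has derivative $q-(p-c_i^-(q))S_{-i}'$ in $p$. By (A4) and convexity of costs, for feasible $q$ this has the sign of $q-S_i(p)=D-S(p)$. Along a horizontal part at $c^f$, profit increases in $q$. Along a horizontal part at $p^0$, it does not. Profit is therefore maximized at the market outcome. Conditions 1–3 are a special case.

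**Uniqueness.** By (1), $(p-a)y-(p-b)x$ is constant between changes of technology. By condition 1, it is zero just above $p^0$. There, $x=\kappa(p-a)$ and $y=\kappa(p-b)$ for some $\kappa>0$. If the firms' lowest costs differ, the cheaper firm thus makes a positive jump at $p^0$. Index solutions by this jump $\xi$, or by $\xi=\kappa$ if the lowest costs are equal.

A larger $\xi$ gives larger $x$ and $y$ just above $p^0$. These gaps never shrink, because each right-hand side of (1) increases in the other firm's output. So at most one solution respects the capacities and satisfies condition 3.

**Existence.** Let $\Xi$ be the set of $\xi$ whose solution reaches $c^f$ with $a,b<p$ and with both firms strictly below capacity. This set contains all small $\xi$ and is open. It is bounded, because a jump cannot exceed capacity and, with equal lowest costs, $S(c^f)\ge2\kappa(c^f-p^0)$.

These solutions satisfy (A3). Hence each change of technology occurs at a price that exceeds the new cost by an amount bounded below uniformly over $\Xi$. The solution at $\sup\Xi$ therefore also reaches $c^f$, with $a,b<p$ and within the capacities. It is not in $\Xi$, so it satisfies condition 3. □

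**Lemma 2.** *Suppose Firm 1 leads. On $(p^0,c^f]$, we have $x\ge y$, and $py-(p-b)x$ is non-negative and non-decreasing. Moreover, $x/p$ and $y/p$ are non-decreasing, and*

$$y(p')\ge y(p)+x(p)\,(p'/p-1)\qquad\text{for }p'\ge p.\tag{A5}$$

*Proof.* Firm 2's lowest cost is $p^0$, so $y(p^0)=0$. Wherever $y>x$, leadership gives $b\ge a$, and then (1) gives $x'>y'$. A positive value of $y-x$ would thus grow as $p$ falls to $p^0$, which is impossible.

The expression $py-(p-b)x$ starts at zero, jumps up when $b$ does, and otherwise has derivative $py'-x\ge0$. Hence $x'\ge x/p$. Also $y'\ge x/p\ge y/p$. Integrating gives the remaining claims. □

### A.2 Proof of Proposition 1

By Lemma 1, shifting and rescaling all costs and prices maps equilibria to equilibria. Subtracting $c^l$ can only increase a positive $\Delta$. We may therefore use the normalization of Section 3.1.

Let $M=L+\beta$. Every reallocation considered preserves $M$ and has $\tilde\beta\le\beta$. If $M=0$, then $S=2K_2(p-1)/(F-1)$ and no price falls. So assume $L>0$.

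On $[p_1,F]$, equation (2) and Lemma 2 give $py-(p-1)x\ge\beta$. Equivalently,

$$x\le\frac{pS-\beta}{2p-1},\quad\text{with equality in Stage 1.}\tag{A6}$$

In particular, $y\ge(p-1)S/(2p-1)$, so

$$\frac{2S}{2p-1}\le\frac xp+\frac y{p-1}\le S'\le\frac S{p-1}.$$

Thus, on $[p_1,F]$,

$$\frac{S}{2p-1}\text{ is non-decreasing and }\frac{S}{p-1}\text{ is non-increasing.}\tag{A7}$$

The same statements hold after the reallocation.

It suffices to consider $D\in[2\beta,S(F)]$. Above this range, $P=F$ and $\tilde P$ is non-decreasing. Below it, $P/D$ is constant, while $\tilde P/D$ is non-increasing by Lemma 2. For $D$ in the range, write $p=P(D)$ and $\tilde p=\tilde P(D)$, and assume $\tilde p<p$. Then

$$p\ge p_1,\qquad\tilde p\ge\tilde p_1\ge1,\qquad D=S(p)\le\tilde S(\tilde p).$$

**Lemma 3.** *Suppose $y(F)=K_2$, and consider a transfer that includes $\tau\ge0$ low-cost units. Then $\tilde x(F)\le x(F)+\tau$ and $\tilde S(F)\le S(F)$.*

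*Proof.* Let $u=\tilde x-x-\tau$ and $v=\tilde y-y+\tau$. Feasibility gives $v(F)\le0$. Suppose $u(F)>0$.

Where $u>0$, we have $\tilde a\ge a$ and hence $v'>0$. Where $v\le0$, we have $\tilde b\le b$ and hence $u'\le0$. Moving down from $F$, both inequalities therefore persist, and $v(\tilde p^0)<0$.

But $v(\tilde p^0)=\tau-y(\tilde p^0)\ge0$. Indeed, either $\tilde p^0=p^0$ and $y(p^0)=0$, or $\tilde p^0=1$ and $\tau=\beta\ge y(1)$. So $u(F)\le0$, and both claims follow. □

**Lemma 4.** *If a concentrating reallocation satisfies $x(F)\ge L$ and $\tilde S(F)\le2x(F)$, then $\Delta\le1/(2e)$.*

*Proof.* Let $\lambda=1-1/(2e)$, so that $1/2<\lambda<7/8$. We show that $\tilde p\ge\lambda p$.

*Step 1: an envelope for the new supply.* For $w\in(0,M)$, define

$$\sigma(w)=\frac{w(2M-w)}{M-w},\qquad Z_w(p)=\max\{w(2p-1),\ \sigma(w)(p-1)\}.$$

The function $\sigma$ increases from $0$ to $\infty$. The first entry of $Z_w$ is the maximum exactly when $wp\le M$. For $p>1$, the value of $w$ that solves $Z_w(p)=\tilde S(p)$ is

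$$\omega(p)=\min\Big\{\frac{\tilde S}{2p-1},\ \sigma^{-1}\Big(\frac{\tilde S}{p-1}\Big)\Big\}.$$

In Stage 2, both entries are non-decreasing. In Stage 1, (A6) gives $p\tilde S/(2p-1)=\tilde x+\tilde\beta/(2p-1)\le M$. So there $\omega$ equals its first entry, which is non-decreasing by (A7).

Fix $w=\omega(F)$. Then $\tilde S\le Z_w$ on $[\tilde p_1,F]$, so $S(p)\le Z_w(\tilde p)$. Also $\sigma(w)(F-1)\le\tilde S(F)$. On $[p_1,F]$, the ratio $x/(p-1)$ is non-increasing because $y\le x$. Since $x(p_2)=L$, we obtain

$$\sigma(w)\le\frac{2x(F)}{F-1}\le\frac{2L}{p_2-1}.\tag{A8}$$

*Step 2: the second entry.* Suppose $S(p)\le\sigma(w)(\tilde p-1)$. By (A7), (A6) and (A8),

$$\frac{S(p)}{p-1}\ge\frac{S(F)}{F-1}\ge\frac{(2-1/F)\,x(F)}{F-1}\ge\Big(1-\frac1{2F}\Big)\sigma(w).$$

Hence $p-\tilde p\le(p-1)/(2F)\le(p-1)/(2p)\le p/8$, which suffices.

*Step 3: the first entry.* Suppose instead that $S(p)\le w(2\tilde p-1)$. If $p<1/\lambda$, we are done because $\tilde p\ge1$. It remains to prove

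$$S(p)\ge w(2\lambda p-1)\quad\text{for }p\in[p_*,F],\qquad p_*=\max\{p_1,1/\lambda\}.\tag{A9}$$

Write $M=w(1+t)$ with $t>0$, so that $\sigma(w)=w(2+1/t)$. By (A6), (A8) and the AM–GM inequality,

$$p_2S(p_2)=2L(p_2-1)+M\ge w\Big[(p_2-1)^2\Big(2+\frac1t\Big)+1+t\Big]\ge w\,(2p_2^2-2p_2+1).\tag{A10}$$

Since $p_2/4+1/p_2\ge1$, it follows that $S(p_2)\ge w(\tfrac74p_2-1)\ge w(2\lambda p_2-1)$.

This inequality extends to $[p_2,F]$, where $S/(p-1)$ is constant and $(2\lambda p-1)/(p-1)$ decreases. In Stage 1, equation (2) gives $S''=-\beta/[p(p-1)]^2\le0$. By concavity, we need only check (A9) at $p_*$, and only when $p_*\le p_2$.

*Step 4: the left endpoint.* Let $r=1-1/p_2\in(0,1)$. Substituting $S=2\beta+(2p-1)z$ into (A10) gives

$$z(p_2)\ge2\beta r+(w-2\beta)k,\qquad k=\frac{1+r^2}{1+r}\ge\frac34.\tag{A11}$$

We use two elementary inequalities:

$$\ln r-2r\le-\ln(2e),\qquad\ln r+\frac{2(1-r)}{1+r}\le0.\tag{A12}$$

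The first left-hand side is maximized at $r=1/2$. The second is increasing and vanishes at $r=1$.

*Case $w\ge2\beta$.* If $\beta>0$, then (A11) and (A12) give $\rho_1\le re^{-2r}\le1/(2e)$. If $\beta=0$, then $p_1=1$. Either way $p_*=1/\lambda$, and

$$z(p_*)=z(p_2)-\beta\ln(2er)\ge\tfrac34(w-2\beta).$$

Since $2p_*-1>4/3$, we get $S(p_*)\ge w$, which is (A9) at $p_*$.

*Case $w<2\beta$.* If $p_*=1/\lambda$, then $S(p_*)\ge2\beta>w$, as required. Otherwise $p_*=p_1$ and $S(p_1)=2\beta$. With $\nu=w/(2\beta)\in(0,1)$, inequality (A9) at $p_1$ reads

$$(1+\nu)\rho_1\le1-(1-1/e)\nu.\tag{A13}$$

By (A11) and (A12),

$$\ln\rho_1=\ln r-\frac{z(p_2)}\beta\le\nu(\ln r-2r)+(1-\nu)\Big(\ln r+\frac{2(1-r)}{1+r}\Big)\le-\nu\ln(2e).$$

So the left side of (A13) is at most $f(\nu)=(1+\nu)(2e)^{-\nu}$.

The function $f$ meets the line on the right of (A13) at $\nu=0$ and $\nu=1$. It is first concave and then convex, since $f''$ has the sign of $(1+\nu)\ln(2e)-2$. On the concave part it lies below the line, because $f'(0)=-\ln2<-(1-1/e)$. On the convex part it lies weakly below the line at both ends, and hence throughout. This proves (A13). □

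**Proof of part (a).** A high-cost transfer leaves $L$ and $\beta$ unchanged. For $D\ge2\beta$ and $1<P<F$, equations (1), (2) and (A6) show that both price curves solve

$$\frac{d\ln P}{dD}=\frac1{D+U(D,P)},\qquad U(D,p)=\begin{cases}\dfrac\beta{p-1}+\dfrac{D-2\beta}{2p-1}&\text{if }\dfrac{pD-\beta}{2p-1}<L,\\[2ex]\dfrac D{p-1}&\text{otherwise.}\end{cases}$$

Both entries decrease in $p$, and the second is the larger. The second applies at lower prices, because $(pD-\beta)/(2p-1)$ is non-increasing in $p$. So $U$ is non-increasing in $p$.

It follows that once $P/\tilde P$ exceeds one, it is non-decreasing up to $D^*=S(F)$. This remains true where $\tilde P$ is constant at $1$. A positive $\Delta$ is therefore largest at $D^*$.

Suppose $\tilde p=\tilde P(D^*)<F$. Then $\tilde S(F)>S(F)$, so Lemmas 1 and 3 give $x(F)=K_1\ge L$. By (A6), $(pD^*-\beta)/(2p-1)\ge L$ at $p=F$, and hence at $\tilde p$. The new equilibrium is thus in Stage 2 on $[\tilde p,F]$, and

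$$\tilde p-1=(F-1)\frac{D^*}{\tilde S(F)}\ge(F-1)\frac{D^*}T.$$

With $\rho=1-1/F$, (A6) gives $D^*\ge(1+\rho)K_1$. Therefore

$$\Delta\le\rho\,\big(1-s(1+\rho)\big)\le\frac{(1-s)^2}{4s}.$$

This is at most $1/8$ because $s\ge1/2$.

For attainment, take portfolios $(s,0)$ and $(0,1-s)$, and choose $F$ so that $\rho=(1-s)/(2s)$. Then $z=s/F$ and $D^*=s(1+\rho)=(1+s)/2$.

With $M=s$, choose $w$ so that $\sigma(w)(F-1)=1$. Since $\sigma(s/F)(F-1)=D^*<1$, we have $s/w<F$. Follow Stage 1 with $z=w$ up to $s/w$, and Stage 2 afterward. Total supply reaches $1=T$ at $F$. By Lemma 1, this is the equilibrium after transferring $\tilde x(F)-s$. The bounds on $\tilde p$ and $\Delta$ above now hold with equality. □

**Proof of part (b).** If $x(F)=K_1$, then $\tilde S(F)\le T\le2x(F)$, and Lemma 4 applies.

Otherwise $y(F)=K_2$, and Lemma 3 gives $\tilde S(F)\le S(F)\le2x(F)$. If $x(F)\ge L$, Lemma 4 applies again. If $x(F)<L$, remove $L-x(F)$ low-cost units from the leader, both before and after the transfer. By Lemma 3, neither equilibrium offers these units below $F$, so by Lemma 1 neither price curve changes. Firm 1 still leads, since $x(F)\ge y(F)=K_2$. Lemma 4 now applies.

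Example 2 attains the bound. □

**Proof of part (c).** If $x(F)=K_1$, Lemma 4 gives $\Delta\le1/(2e)<1/3$. Otherwise $y(F)=K_2\ge\tilde y(F)$. By (A6), (A7) and Lemma 2,

$$\frac{(F-1)D}{2\tilde p-1}\le\frac{(F-1)\tilde S(F)}{2F-1}\le\tilde y(F)\le y(F)\le\frac{S(F)}2\le\frac{(F-1)D}{2(p-1)}.$$

Hence $p\le\tilde p+\tfrac12\le\tfrac32\tilde p$. Example 3 attains the bound. □

### A.3 Proof of Proposition 2

Let $\theta=1+\Lambda/2$, so that $\theta\ge\Lambda$. Suppose $P(D)>\theta\tilde P(D)$, and rescale prices so that $P(D)=1$. Firm 1 leads in both markets, and $1/\theta>\tilde p^0\ge p^0$.

Let $(x_0,y_0)$ be the old supplies at price $1$, and let $(X,Y)$ be the new supplies at price $1/\theta$. Then

$$X+Y>D\ge x_0+y_0.$$

*Step 1: both new supplies are large at price 1.* By (A5), $\Lambda\le2$ and $x_0\ge y_0$,

$$\tilde y(1)\ge Y+\tfrac\Lambda2X>\tfrac\Lambda2(x_0+y_0)\ge\Lambda y_0.$$

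We claim that also $\tilde x(1)>\Lambda x_0$. If $X>x_0$, this follows from $\tilde x(1)\ge\theta X$.

Otherwise $Y>y_0$. Let $r=y_0/x_0\le1$. On $[1/\theta,1]$, the inequality $\tilde Q_2\le Q_2$ and Lemma 2 give $\tilde b\ge b(1)\ge1-r$. Hence $p-\tilde b\le rp$ there. Lemma 2 also gives $\tilde y(p)\ge\theta pY$, so (1) yields $\tilde x'\ge\theta Y/r$. Therefore

$$\tilde x(1)\ge X+\frac\Lambda2\cdot\frac Yr\ge\frac\Lambda2\Big[X+Y+Y\Big(\frac1r-1\Big)\Big]>\frac\Lambda2\big[(x_0+y_0)+(x_0-y_0)\big]=\Lambda x_0.$$

*Step 2: the gaps persist.* Wherever $\tilde x>\Lambda x$ and $\tilde y>\Lambda y$, the hypotheses $\tilde Q_1\le\Lambda Q_1$ and $\tilde Q_2\le Q_2$ give $\tilde a\ge a$ and $\tilde b\ge b$. By (1), $\tilde x'\ge\Lambda x'$ and $\tilde y'\ge\Lambda y'$. Both strict inequalities therefore hold up to $c^f$.

By Lemma 1, either $\tilde x(c^f)>\Lambda K_1\ge\tilde K_1$ or $\tilde y(c^f)>\Lambda K_2\ge\tilde K_2$. Both are impossible, which proves the bound.

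Finally, a concentrating reallocation has $\tilde Q_1\le Q_1+Q_2\le2Q_1$, so $\Lambda=2$ applies. □

### A.4 Proof of Proposition 3

At $\delta=j\in\{0,\dots,n-1\}$, we have $p^0=c_{j+1}$. By the proof of Lemma 1, the leader makes a positive jump at this price. Choose $D$ smaller than all $n$ of these jumps. Then $P_j(D)=c_{j+1}$.

At $\delta=j-\epsilon$, the rival has only $\epsilon$ units cheaper than $c_{j+1}$, and they cost $c_j$. Hence $y(c_{j+1})<\epsilon$. Lemma 2 then gives $x(c_{j+1})\le\epsilon c_{j+1}/(c_{j+1}-c_j)$. For small $\epsilon$, total supply at $c_{j+1}$ is below $D$ for every $j$. So

$$P_{j-\epsilon}(D)>c_{j+1}=P_j(D)>P_{j-1}(D).\qquad\square$$

### A.5 Proof of Proposition 4

We use the sufficiency argument in Lemma 1. Its conditions on jumps and continuity hold by inspection, so we check (A4).

**Part (a).** Let $(c^l,c^h,c^f)=(0,1,2)$ and $u=p-1$. The leader owns 3 low-cost units. The rivals own 3, 1 and 1 high-cost units.

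Initially, the leader offers 3 at price 1, and each rival supplies $\sqrt u$. For rivals, (A4) holds with equality. For the leader it reads $3\le3(1+u)/(2\sqrt u)$, which is true. Only the large rival jumps at $c^f$, and $P(6)=2$.

Now transfer $2/3$ from the large rival to the leader.

For $u\le2/3$, the leader supplies 3 and each rival supplies $\sqrt{3u/2}$. The rivals satisfy (A4) with equality. The leader satisfies $uS_{-1}'\le3/2<3\le pS_{-1}'$.

For $u\in[2/3,1]$, the leader supplies $3u+2/(3u)$ and the large rival supplies $3u-2/(3u)$. Both satisfy (A4) with equality and reach capacity at $u=1$. The small rivals are at capacity, with $1\le uS_{-i}'=6u$.

Hence $\tilde P(6)=5/3$ and $\Delta=1/6$.

**Part (b).** Let $c_k=(1+2/N)^{k-m}$ for $k=0,\dots,m$, and let $c^f=c_m=1$. Each firm owns one unit at cost zero. The leader also owns two units at each of the costs $c_0,\dots,c_{m-1}$.

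Initially, every firm supplies $p^{1/(N-1)}$, which satisfies (A4) with equality. Only the leader jumps at $c^f$, and $P(N)=1$.

Now swap each rival's unit for one of the leader's costly units. The leader then owns $N$ units at cost zero, and two rivals have cost $c_k$ for each $k<m$. Let the leader offer everything at $c_0$. Let each rival with cost $c_k$ raise its supply linearly from 0 to 1 on $[c_k,c_{k+1}]$.

On $(c_l,c_{l+1})$, total supply has slope $2/(c_{l+1}-c_l)=N/c_l$. Condition (A4) holds for every firm:

- Rivals with cost $c_l$ satisfy it with equality.
- Costlier rivals supply nothing and face a price below their cost.
- A rival with cost $c_k<c_l$ is at capacity, and $(p-c_k)N/c_l\ge2N/(N+2)\ge1$.
- The leader is at capacity, and $pN/c_l\ge N$.

Hence $\tilde P(N)=c_0$ and $\Delta=1-(1+2/N)^{-m}$. □
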